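# Causal Identification in Time Series Models by a Rank Argument

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jahn, Karnik and Schulman proved that identifiability of a causal effect in a periodic causal graph can be decided on a bounded segment of the graph. We give a shorter proof. Their central lemma checks, by rerouting paths, that a hedge survives the deletion of suitably chosen layers. We obtain a suitable deletion from the fact that a singular integer matrix cannot be triangular with unit diagonal modulo 2. The argument treats all time lags at once. For width $w$ and latency $L$, it lowers the constant from $L\,2^{Lw}(Lw+1)^{2Lw+2}$ to $10^{Lw}+L$. A separate example shows that exponential growth in $w$ is necessary.

## 1. Introduction

A time series with hidden confounders is often modeled by an infinite graph whose edges repeat at every time step. On a finite graph, the Causal ID algorithm decides whether the effect of an intervention is determined by the observational distribution (Tian and Pearl, 2002; Shpitser and Pearl, 2006). On a time series graph, two things can make its input arbitrarily large: the history before the intervention, and the delay between the intervention and the outcome.

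Blondel, Arias and Gavaldà (2016) studied identification in such graphs when chains of confounders from the intervention have a finite time span. Gerhardus et al. (2023) bounded the history needed for a related question, the existence of common ancestors. Jahn, Karnik and Schulman (2025) bounded both the history and the delay for identification in general. We reprove their main theorem with a smaller constant.

**Theorem 1.** *Let $\mathcal G$ be a periodic causal graph of width $w$ and latency $L\ge 1$, and put $C=10^{Lw}+L$. Let $\mathbf X,\mathbf Y$ be disjoint nonempty vertex sets with $\mathbf Y$ finite, and put $t_0=t_{\min}(\mathbf X\cup\mathbf Y)$.*

1. *The effect $P(\mathbf Y\mid \operatorname{do}\mathbf X)$ is identifiable in $\mathcal G$ if and only if it is identifiable in the segment $\mathcal G[\max(t_0-C,0),\,t_{\max}(\mathbf Y)]$. The Causal ID algorithm on this segment therefore decides the question.*
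2. *If $P(\mathbf Y\mid \operatorname{do}\mathbf X)$ is unidentifiable, then so is $P(\mathbf Y_{-\Delta}\mid \operatorname{do}\mathbf X)$ for some $\Delta\ge0$ with $t_{\min}(\mathbf Y_{-\Delta})-t_{\max}(\mathbf X)\le C$. If $t_{\max}(\mathbf X)\le t_{\min}(\mathbf Y)$, this difference can also be kept nonnegative.*

Jahn et al. carry out their proof of part 1 for $t_{\min}(\mathbf X)\le t_{\min}(\mathbf Y)$, and of part 2 for $t_{\max}(\mathbf X)\le t_{\min}(\mathbf Y)$. In these cases Theorem 1 is their statement. Remark 11 explains our wording for the other arrangements of $\mathbf X$ and $\mathbf Y$.

Theirs is the only earlier proof we know, and we keep its plan of shortening an obstruction, called a hedge, by deleting layers. They first reduce to latency 1. They then attach two connectivity partitions and an ancestor set to each layer, find two layers with equal data, and verify that the cut preserves connectivity, the forest structure, the roots and their ancestry. Our proof needs no latency reduction, forests, partitions or rerouting of paths. We write every condition except connectivity in a local form, and one determinant takes care of connectivity.

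The tools come from other areas. Detecting connectivity by counting two-colorings is the Cut&Count idea of Cygan et al. (2011). Factoring the count across a separator to bound a rank is the approach of Bodlaender, Cygan, Kratsch and Nederlof (2015). Bounding a length by a rank through a triangular matrix is a standard device for weighted automata, whose theory goes back to Schützenberger (1961).

## 2. Preliminaries

All graphs have directed and bidirected edges and no directed cycles. A vertex set is *connected* if any two of its vertices are joined by a bidirected path inside the set. Its *components* are its maximal connected subsets. Paths may have length zero.

**Definition 2 (periodic causal graph).** A periodic causal graph $\mathcal G$ of width $w$ has vertices $X_{i,t}$ for $0\le i<w$ and $t\ge 0$. Those with second index $t$ form *layer* $t$. Whether an edge of a given kind joins $X_{i,t}$ to $X_{j,t'}$ depends only on $i$, $j$ and $t'-t$. No directed edge points to an earlier layer. The graph has *latency* $L$ if the ends of every edge are at most $L$ layers apart.

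**Definition 3 (segments and shifts).** The segment $\mathcal G[t,t']$ is the subgraph induced by layers $t,\dots,t'$. For a vertex set $\mathbf U$, the first and last layers that it meets are $t_{\min}(\mathbf U)$ and $t_{\max}(\mathbf U)$. Its translate by $\pm\Delta$ layers is $\mathbf U_{\pm\Delta}$.

The effect $P(\mathbf Y\mid\operatorname{do}\mathbf X)$ is *identifiable* in a graph if any two causal models on that graph with the same observational distribution agree on it.

Layers after $t_{\max}(\mathbf Y)$ are irrelevant, as are any vertices of $\mathbf X$ in them. Indeed, a model on $\mathcal G$ restricts to a model on $\mathcal G[0,t_{\max}(\mathbf Y)]$ with the same effect, and a model on this segment extends to $\mathcal G$ by letting all later variables be independent noise. So the classical criterion for finite graphs applies. It is the only result we import, and we quote it in the vertex-set form of Shpitser (2023); see also Akbari, Etesami and Kiyavash (2022).

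**Definition 4 (hedge).** A hedge for $\mathbf X,\mathbf Y$ is a pair of connected sets $\mathbf S\subseteq\mathbf F$, where $\mathbf F$ meets $\mathbf X$ and $\mathbf S$ does not, such that for some $\mathbf R\subseteq\mathbf S$:

- every vertex of $\mathbf F$ has a directed path to $\mathbf R$ inside $\mathbf F$;
- every vertex of $\mathbf S$ has a directed path to $\mathbf R$ inside $\mathbf S$;
- every vertex of $\mathbf R$ has a directed path to $\mathbf Y$ that avoids $\mathbf X$.

**Lemma 5 (Shpitser and Pearl, 2006; Shpitser, 2023, Proposition 1).** *In a finite graph, $P(\mathbf Y\mid\operatorname{do}\mathbf X)$ is unidentifiable if and only if there is a hedge for $\mathbf X,\mathbf Y$. The Causal ID algorithm decides which case holds.*

We replace the directed paths by a condition on children.

**Definition 6 (witness).** A witness for $\mathbf X,\mathbf Y$ is a triple $(\mathbf A,\mathbf F,\mathbf S)$ of finite vertex sets such that:

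- **(W1)** $\mathbf S\subseteq\mathbf A\cap\mathbf F$, $\ \mathbf A\cap\mathbf X=\emptyset$ and $\mathbf F\cap\mathbf X\neq\emptyset$;
- **(W2)** every vertex of $\mathbf A\setminus\mathbf Y$ has a child in $\mathbf A$, and every vertex of $\mathbf F\setminus\mathbf S$ has a child in $\mathbf F$;
- **(W3)** $\mathbf F$ and $\mathbf S$ are connected.

By (W2) and acyclicity, following children leads from any vertex of $\mathbf A$ to $\mathbf Y$ inside $\mathbf A$, and from any vertex of $\mathbf F$ to $\mathbf S$ inside $\mathbf F$. Thus (W1) and (W2) already imply that $\mathbf S\neq\emptyset$ and that all three sets consist of ancestors of $\mathbf Y$.

**Lemma 7.** *In $\mathcal G$, or in any segment containing $\mathbf Y$, the effect $P(\mathbf Y\mid\operatorname{do}\mathbf X)$ is unidentifiable if and only if that graph contains a witness.*

*Proof.* We apply Lemma 5. A witness gives a hedge with $\mathbf R=\mathbf S$, by the paths just described. A hedge gives a witness, with $\mathbf A$ the set of vertices that have a directed path to $\mathbf Y$ avoiding $\mathbf X$. ∎

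## 3. Results

Both parts of Theorem 1 come from one statement: a long gap in $\mathbf X\cup\mathbf Y$ can be shortened.

**Proposition 8.** *Suppose that $\mathbf X,\mathbf Y$ have a witness, and that layers $s,\dots,s+C-1$ contain no vertex of $\mathbf X\cup\mathbf Y$. Then for some $\Delta$ with $1\le\Delta<C$, a witness still exists after all vertices of $\mathbf X$ and $\mathbf Y$ beyond this gap are moved $\Delta$ layers earlier.*

*Proof of Theorem 1.* By Lemma 7 we may argue with witnesses.

For part 1, a witness in the segment is also one in $\mathcal G$. Conversely, suppose $\mathcal G$ contains a witness. Take the largest $\Delta\le t_0$ such that $\mathbf X_{-\Delta},\mathbf Y_{-\Delta}$ have a witness. Then $t_0-\Delta<C$, since otherwise Proposition 8 with $s=0$ would give a larger $\Delta$. Translating this witness forward by $\Delta$ gives a witness for $\mathbf X,\mathbf Y$ in $\mathcal G[\Delta,t_{\max}(\mathbf Y)]$, which lies in the required segment.

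For part 2, as long as $t_{\min}(\mathbf Y)-t_{\max}(\mathbf X)>C$, apply Proposition 8 with $s=t_{\max}(\mathbf X)+1$. Each application leaves $\mathbf X$ in place and moves all of $\mathbf Y$ earlier, keeping it after $\mathbf X$. ∎

Part 2 reduces the infinitely many possible delays to finitely many.

**Corollary 9.** *Let $t_{\max}(\mathbf X)=t_{\min}(\mathbf Y)$. If $P(\mathbf Y_{+\Delta}\mid\operatorname{do}\mathbf X)$ is identifiable for $0\le\Delta\le C$, then it is identifiable for every $\Delta\ge0$.*

The next result plays no part in the proof of Theorem 1. It shows that for latency 1, the least constant valid in part 1 is $2^{\Theta(w)}$.

**Theorem 10.** *Let $k\ge1$ and $m=2^k-1$. There is a periodic causal graph $\mathcal G$ of width $O(k)$ and latency 1, with vertices $X,Y$ in layer $m$, such that $P(Y\mid\operatorname{do}X)$ is unidentifiable in $\mathcal G$ but identifiable in $\mathcal G[1,m]$.*

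## 4. Proofs

### 4.1 Counting colorings to show Proposition 8

Fix a witness $(\mathbf A,\mathbf F,\mathbf S)$. Put $N=10^{Lw}$ and $I=\{s,\dots,s+N\}$. For $a\in I$, the *window* $\mathbf W_a$ consists of layers $a,\dots,a+L-1$. It lies in the gap because $C=N+L$.

**Splicing.** For $a,b\in I$, in either order, and a vertex set $\mathbf U$, define

$$\mathbf U^{ab}=\{X_{i,t}\in\mathbf U: t<a\}\ \cup\ \{X_{i,\,t+a-b}: X_{i,t}\in\mathbf U,\ t\ge b\}.$$

It suffices to find $a<b$ such that the *splice* $(\mathbf A^{ab},\mathbf F^{ab},\mathbf S^{ab})$ is a witness for $\mathbf X^{ab},\mathbf Y^{ab}$, since we can then take $\Delta=b-a$.

Say that $a$ and $b$ *match* if each of $\mathbf A,\mathbf F,\mathbf S$ occupies the same positions in $\mathbf W_a$ as in $\mathbf W_b$. In that case the five spliced sets agree with the original sets on the *head* $\mathcal G[0,a+L-1]$, and with their translates on the *tail* $\mathcal G[a,\infty)$.

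The head and tail overlap in $L$ layers. So every edge lies in one of them, and so does every vertex together with all its children. Moreover, no vertex of $\mathbf F\cap\mathbf X$ is deleted. Hence a matching splice satisfies (W1) and (W2). In particular, $\mathbf F^{ab}$ and $\mathbf S^{ab}$ are nonempty.

**Counting.** A *coloring* of a triple $(\mathbf A,\mathbf F,\mathbf S)$ is a pair of maps $f:\mathbf F\to\{0,1\}$ and $g:\mathbf S\to\{0,1\}$, each taking equal values at the ends of every bidirected edge inside its domain. There are $2^{c(\mathbf F)+c(\mathbf S)}$ colorings, where $c$ counts components. Therefore

$$\text{a matching splice has 4 colorings if it is a witness, and a multiple of 8 otherwise.}\tag{1}$$

The *state* of a vertex under a coloring records which of $\mathbf A,\mathbf F,\mathbf S$ contain it, and its colors. There are ten states: two outside $\mathbf F$, four in $\mathbf F\setminus\mathbf S$, and four in $\mathbf S$. So there are $N$ possible *patterns* $\sigma$ of states on the $Lw$ positions of a window. Define two matrices:

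- $H_{a\sigma}$ is the number of colorings of the witness restricted to $\mathcal G[0,a+L-1]$ that have pattern $\sigma$ on $\mathbf W_a$;
- $T_{\sigma b}$ is the number of colorings of the witness restricted to $\mathcal G[b,\infty)$ that have pattern $\sigma$ on $\mathbf W_b$.

The product $M=HT$ has $N+1$ rows and columns and rank at most $N$, so $\det M=0$.

If $a$ and $b$ do not match, then $M_{ab}=0$, because patterns record membership. If they match, then $M_{ab}$ counts the colorings of the splice. Indeed, as every edge lies in the head or the tail, such a coloring is exactly a coloring of the head and a coloring of the tail that agree on the overlap.

By (1), $M/4$ is an integer matrix whose $(a,b)$ entry is odd exactly when $a,b$ match and the splice is a witness. Its diagonal entries equal 1, since for $a=b$ the splice is the original witness. If all entries above the diagonal were even, $\det(M/4)$ would be odd. But this determinant is zero, so some entry with $a<b$ is odd. This proves Proposition 8 and completes the proof of Theorem 1. ∎

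### 4.2 Building a counter to show Theorem 10

We force every witness to run a binary counter backwards in time.

**The circuit.** Represent a $k$-bit number by $2k$ OR gates, one for each assertion "bit $i$ is 0" or "bit $i$ is 1". Since every bit comes with its negation, De Morgan's laws give a circuit of $O(k)$ AND and OR gates that computes the representation of the successor modulo $2^k$. With $O(k)$ more gates, we obtain a gate $E$ that tests whether the represented number is $m$. By inserting one-input OR gates, arrange that each AND gate has two inputs, both of them OR gates.

Put a copy of this circuit in every layer, and feed the successor computed in layer $t+1$ into the representation in layer $t$. Give each gate "bit $i$ is 0" in layer $t$ one further input $X_t$. Declare $X_m$ true, and declare all other $X_t$ and all gates after layer $m$ false. Evaluating backwards, layer $t\le m$ represents $m-t$. Hence $E_t$ is true only for $t=0$.

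**The graph.** Layer $t$ consists of its gates and five vertices $X_t,Y_t,U_t,V_t,B_t$. An OR gate in layer $t$ has a directed edge to each of its inputs and a bidirected edge to $U_t$. An AND gate has a directed edge to its first input and a bidirected edge to its second. The remaining edges are

$$U_t\to U_{t+1},\quad V_t\to V_{t+1},\quad U_t\to X_t,\quad V_t\to X_t\to Y_t,\quad B_t\to E_t,$$

$$U_t\leftrightarrow U_{t+1},\quad V_t\leftrightarrow V_{t+1},\quad X_t\leftrightarrow U_t\leftrightarrow B_t\leftrightarrow V_t\leftrightarrow Y_t .$$

This is a periodic causal graph of latency 1. Take $X=X_m$ and $Y=Y_m$.

**A witness exists.** Let $\mathbf A=\mathbf S=\{Y_m\}$. Let $\mathbf F$ consist of $X_m$, $Y_m$, $B_0$, all $U_t,V_t$ with $t\le m$, and all true gates. Every true gate has a true child, and $B_0$ has the true child $E_0$, so (W2) holds. True OR gates are attached to row $U$, true AND gates are attached to true OR gates, and $B_0$ joins rows $U$ and $V$. So $\mathbf F$ is connected.

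**Every witness meets layer 0.** The only parent of $Y_m$ is $X_m$, so $\mathbf S=\{Y_m\}$. The set $\mathbf F$ consists of ancestors of $Y_m$, so it contains no $X_t$ with $t\neq m$ and nothing after layer $m$.

An OR gate in $\mathbf F$ has an input in $\mathbf F$, by (W2). An AND gate in $\mathbf F$ has both inputs in $\mathbf F$, since one is its only child and the other is its only bidirected neighbor. By induction in the order of evaluation, every gate in $\mathbf F$ is true.

Finally, a bidirected path in $\mathbf F$ from $X_m$ to $Y_m$ passes through some $B_t$. Its only child $E_t$ then lies in $\mathbf F$ and is true, so $t=0$. Lemma 7 now gives Theorem 10. ∎

**Remark 11 (the wording of Theorem 1).** If $\mathbf Y$ may begin before $\mathbf X$, then part 1 with $t_{\min}(\mathbf X)$ in place of $t_0$ fails for every constant. Consider four rows with edges

$$U_t\leftrightarrow U_{t+1},\quad V_t\leftrightarrow V_{t+1},\quad U_{t+1}\leftrightarrow B_t\leftrightarrow V_{t+1},\quad U_t\to V_t,\quad B_t\to Z_{t+1}.$$

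For any $m\ge2$, let $\mathbf X=\{U_m\}$ and $\mathbf Y=\{U_1,\dots,U_{m-1},V_1,\dots,V_m,Z_1\}$. Then $\mathbf A=\mathbf Y\cup\{B_0\}$, $\mathbf S=\mathbf A\setminus\{Z_1\}$ and $\mathbf F=\mathbf S\cup\{U_m\}$ form a witness. There is none in $\mathcal G[1,m]$. In that segment, $\mathbf F$ would lie in $\mathbf X\cup\mathbf Y$ and contain both $U_m$ and its only child $V_m$, so it would be disconnected.

Likewise, for interleaved sets the signed difference in part 2 cannot be replaced by the least time distance between the two sets. Take one row with $V_t\to V_{t+1}$ and $V_t\leftrightarrow V_{t+1}$. For $m\ge1$, the effect of $V_m$ on $\{V_0,V_{2m}\}$ is unidentifiable and the distance is $m$, but the outcome set cannot be moved earlier.

## 5. Discussion

The proof of Proposition 8 uses only that a witness consists of a fixed number of vertex sets, subject to local rules and two connectivity requirements. It may therefore be useful for other identification problems whose obstructions have this form.

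Jahn et al. suspected that the true growth of $C$ is closer to their linear lower bound than to their upper bound. For the history needed in part 1, Theorems 1 and 10 show that at latency 1 the growth is exponential in $w$. We have not determined the best base, the best dependence on $L$, or the best constant for part 2 alone.
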